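\documentclass[twocolumn,aps,prx]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\aM}{\alpha_{\text{M}}}
\newcommand{\aall}{\alpha_{\text{all}}}
\newcommand{\asym}{\alpha_{\text{sym}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Spectral Entropy and the Maximal Capacity of Perceptual Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variability of neural responses to an object is usually summarized by its principal components, but the capacity of a linear readout depends on the entire shape of the response manifolds. We ask how large the capacity can be when only the covariance spectrum is prescribed. We use the mean field model of Chung, Lee and Sompolinsky, with randomly oriented manifolds centered at a mean response of unit norm. Suppose that no principal variance exceeds one. Let $R^2$ be the total variance, and let $h$ be the Shannon entropy of the normalized spectrum minus $\log\max(1,R^2)$. We prove that as $h\to\infty$ at a fixed margin $\kappa\ge0$, the largest capacity over all shapes is asymptotic to that of isolated points at margin $\kappa+R\sqrt{2h}$, uniformly in the spectrum and the size. The optimum is reached asymptotically by $\ell_1$ ellipsoids and, for a flat spectrum, by ring manifolds. For general shapes the restriction on the variances cannot be relaxed. For centrally symmetric manifolds at zero margin, we find the optimum for every spectrum up to a universal factor. We also obtain an asymptotically sharp lower bound on the Gaussian mean width in terms of spectral entropy. It shows that the Gaussian dimension $2\log D$, found earlier for $\ell_1$ balls and rings, is to leading order the least possible for an isotropic manifold on a sphere in $D$ dimensions.
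\end{abstract}

\maketitle

\section{Introduction}

An object seen in different poses and under different lighting evokes many different patterns of neural activity. These patterns form the perceptual manifold of the object, and a neuron that reports object identity must treat all of them alike. The shape of such a manifold is hard to measure. Its principal component spectrum is much easier to estimate, and is often all that is reported. It is therefore useful to know what the spectrum alone implies about classification.

Chung, Lee and Sompolinsky \cite{CLS} extended Gardner's theory of the perceptron \cite{Gardner} to randomly oriented manifolds of any shape. Their theory has since been applied to deep networks \cite{Cohen} and to correlated manifolds \cite{Wakhloo}. For ellipsoids it can be written in terms of covariance eigenvalues, and this form has motivated a training objective \cite{Yerxa}. For other shapes the covariance does not determine the capacity. An $\ell_2$ ball, an $\ell_1$ ball and a ring with a flat Fourier spectrum can all carry the same isotropic covariance in $D$ dimensions. Yet Ref.~\cite{CLS} finds a Gaussian dimension of $D$ for the first and about $2\log D$ for the other two.

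A polytope and a smooth curve have little in common, so their agreement calls for an explanation. Is $2\log D$ a floor? More generally, what is the highest capacity of a manifold with a given covariance, and which shapes reach it?

The closest earlier results concern the mean width, which governs the limit of small manifolds. Among isotropic distributions on a sphere, the convex hull of the support has least mean width for the $\ell_1$ ball in the symmetric case, and for the regular simplex in the centered case \cite{SS,Schm,LiLeng}; see Ref.~\cite{Barthe} for the polar problem. These theorems are exact, but they require a flat spectrum and do not cover manifolds of finite size. Chaining \cite{Talagrand} handles arbitrary sets, but loses a constant factor. Recent Gaussian inequalities bound widths \cite{Mulgund} and mean squared distances to convex sets \cite{Minorants} from above, whereas our question requires lower bounds. We know of no earlier treatment of the capacity problem. Our results are the following.
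\begin{itemize}
\item When a size-corrected spectral entropy $h$ is large, we find the maximal capacity with its sharp constant (Sec.~\ref{sec:law}). The result holds for all shapes if no principal variance exceeds the squared norm of the center, and for centrally symmetric shapes without this condition.
\item For large spectral entropy, we find the least Gaussian mean width to leading order, with no condition on size or symmetry (Sec.~\ref{sec:geom}).
\item Flat-spectrum rings of radius $r$ are asymptotically optimal whenever $D\gg\max(1,r^2)$. This also gives their capacity outside the regime of small radii (Sec.~\ref{sec:ex}).
\item For symmetric manifolds at zero margin, one sum over the spectrum gives the least inverse capacity up to a universal factor. For a flat spectrum it is accurate to within an additive constant (Sec.~\ref{sec:large}).
\end{itemize}

\section{Model of Manifolds}

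\textbf{Manifolds and their covariance:} A manifold consists of the responses $\mathbf{x}_0+\sum_{i=1}^Ds_i\mathbf{u}_i$, where $s$ ranges over a compact set $\cS\subset\mathbb{R}^D$. As in Ref.~\cite{CLS}, the center $\mathbf{x}_0$ and the axes $\mathbf{u}_i$ are independent Gaussian vectors that become orthonormal when the number of neurons is large. The stimuli induce a probability measure $\rho$ on $\cS$. We take the center to be the mean response and the axes to be principal axes:
\begin{equation}
\int s\,d\rho=0,\quad \int ss^{T}d\rho=\Sigma=\text{diag}(\sigma_1^2,\dots,\sigma_D^2),
\label{eq:cov}
\end{equation}
with $\sigma_1\ge\dots\ge\sigma_D>0$. The total variance and the spectral entropy are
\begin{equation}
R^2=\sum_i\sigma_i^2,\qquad \cH=\sum_i\frac{\sigma_i^2}{R^2}\log\frac{R^2}{\sigma_i^2}.
\end{equation}
Thus $\cH$ is the von Neumann entropy of $\Sigma/R^2$, and $e^{\cH}$ is the effective rank \cite{Roy}. We call a manifold \emph{symmetric} if $\cS=-\cS$.

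\textbf{Capacity:} The mean field capacity at margin $\kappa\ge0$, in manifolds per neuron, is defined by \cite{CLS}
\begin{equation}
\aM^{-1}(\kappa)=\av{\min_{v,v_0}\left[\|v-t\|^2+(v_0-t_0)^2\right]},
\label{eq:cap}
\end{equation}
where the minimum is subject to
\begin{equation}
v_0\ge\kappa+v\cdot s\quad\text{for all }s\in\cS.
\label{eq:con}
\end{equation}
Here $t\in\mathbb{R}^D$ and $t_0\in\mathbb{R}$ are independent standard Gaussians, and brackets denote expectation. We have reversed the signs of $v$ and $t$ relative to Ref.~\cite{CLS}. All our theorems concern the function \eqref{eq:cap}. At $\kappa=0$ it is the statistical dimension of a cone, and its interpretation as a separability threshold follows rigorously from Ref.~\cite{ALMT}.

For a point, Eq.~\eqref{eq:cap} is Gardner's formula $\alpha_0^{-1}(\kappa)=\av{[\kappa-t_0]_+^2}$, where $[x]_+=\max(x,0)$. We write $\log_+x=[\log x]_+$. The letters $c,C$ denote positive universal constants, and $C_\kappa$ depends only on $\kappa$.

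\textbf{The extremal problem:} Let $\aall(\kappa)$ be the supremum of $\aM(\kappa)$ over all manifolds obeying Eq.~\eqref{eq:cov}. Let $\asym(\kappa)\le\aall(\kappa)$ be the supremum over symmetric ones. The corresponding infima do not depend on the variances, since rare stimuli can enlarge a manifold arbitrarily.

Removing points from $\cS$ cannot lower $\aM$. By Carath\'eodory's theorem, finitely many points of $\cS$ suffice to reproduce the moments \eqref{eq:cov}. To bound the capacity from above we may therefore take $\rho$ to have finite support, and to be symmetric when $\cS$ is. Since the functions $1$ and $s_i/\sigma_i$ are orthonormal, every function $\phi$ on $\cS$ obeys Bessel's inequality,
\begin{equation}
\Big(\int\phi\,d\rho\Big)^2+\sum_i\frac1{\sigma_i^{2}}\Big(\int\phi\, s_i\,d\rho\Big)^2\le\int\phi^2d\rho .
\label{eq:bessel}
\end{equation}

\section{Maximal Capacity at Fixed Spectrum}\label{sec:law}

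\subsection{The entropy law}

For $\nu>0$ put
\begin{equation}
L_i=\log_+\frac{\nu}{\sigma_i^2},\qquad H_\nu=\sum_i\sigma_i^2L_i .
\end{equation}
Taking $\nu=\min(1,R^2)$, we define the size-corrected entropy and an associated margin,
\begin{equation}
h=H_\nu/R^2,\qquad \kappa_*=R\sqrt{2h}.
\label{eq:h}
\end{equation}
If $\sigma_1\le1$, then $h=\cH-\log_+R^2$.

\textbf{Theorem 1:} \emph{Fix $\kappa\ge0$. For every dimension and every spectrum with $h\ge2$,}
\begin{equation}
\left|\frac{\asym^{-1}(\kappa)}{\alpha_0^{-1}(\kappa+\kappa_*)}-1\right|\le C_\kappa h^{-1/3}.
\label{eq:law}
\end{equation}
\emph{If $\sigma_1\le1$, the same holds for $\aall$. In both cases an $\ell_1$ ellipsoid attains the optimum to this accuracy.}

In particular, when $h$ and $R^2h$ are both large and $\sigma_1\le1$, each manifold requires at least $(2-o(1))R^2h$ neurons, whatever its shape. We describe the two sides of the argument next and combine them in Appendix~\ref{app:law}.

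\subsection{Optimal $\ell_1$ ellipsoids}

Choose thresholds $x_i>0$ and set $b^2=\sum_i\sigma_i^2x_i^2$. Consider the $\ell_1$ ellipsoid with vertices $\pm(b/x_i)e_i$. Give the $i$th pair of vertices total probability $\sigma_i^2x_i^2/b^2$, split equally. The covariance is then $\Sigma$.

Let $v_i$ be $t_i$ clipped to $[-x_i,x_i]$, and let $v_0=\max(t_0,\kappa+b)$. These fields obey Eq.~\eqref{eq:con}, so
\begin{equation}
\aM^{-1}(\kappa)\le\alpha_0^{-1}(\kappa+b)+\sum_i\eta(x_i),
\label{eq:l1}
\end{equation}
where, for a standard Gaussian $z$,
\begin{equation}
\eta(x)=\av{[|z|-x]_+^2}\le e^{-x^2/2}.
\end{equation}
Thresholds slightly above $\sqrt{2L_i}$ make the sum in Eq.~\eqref{eq:l1} negligible and give $b\approx\kappa_*$.

\subsection{Trial anchor points}

To show that no shape does better, we need points of the convex hull that have a large overlap with $t$ and a small norm. These stand in for the anchor points of Ref.~\cite{CLS}.

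Call $(\Lambda,\lambda)$ a \emph{trial anchor} if it is a square-integrable random nonnegative combination of the vectors $(s,1)$, $s\in\cS$, and $(\Lambda,\lambda,t)$ is independent of $t_0$. Define
\begin{equation}
G=\av{\Lambda\cdot t},\qquad Z=\av{\|\Lambda\|^2+\lambda^2}.
\end{equation}
Equation~\eqref{eq:con} implies $\lambda v_0\ge\kappa\lambda+\Lambda\cdot v$. Completing the square, we see that for any $\gamma\ge0$ the minimum in Eq.~\eqref{eq:cap} is at least
\[
2\gamma[\Lambda\cdot t+\lambda(\kappa-t_0)]-\gamma^2(\|\Lambda\|^2+\lambda^2).
\]
Average at fixed $t_0$, optimize $\gamma$, and then average over $t_0$. This gives
\begin{equation}
\aM^{-1}(\kappa)\ge\frac{\av{[G+(\kappa-t_0)\av{\lambda}]_+^2}}{Z}\ge\frac{[G]_+^2}{Z},
\label{eq:dual}
\end{equation}
where the last step is Jensen's inequality.

The main step is to construct good trial anchors on a manifold of which only the covariance is known.

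\textbf{Lemma:} \emph{Let $\rho$ have finite support and obey Eq.~\eqref{eq:cov}, and let $\nu>0$. There are bounded random weights $a_s\ge0$, defined jointly with $t$ and independent of the coordinates $t_i$ with $\sigma_i^2\ge\nu$, with the following properties. The function $f(s)=\av{a_s}$ is even, and}
\begin{gather}
\int f^2d\rho\le H_\nu,\label{eq:w1}\\
\text{Var}\int\phi(s)a_s\,d\rho\le35\,\nu\int\phi^2d\rho\quad\text{\emph{for all }}\phi,\label{eq:w2}\\
\av{\int a_s\,s\cdot t\,d\rho}\ge\sqrt2\sum_i\sigma_i^2\big(L_i-5L_i^{2/3}\big).\label{eq:w3}
\end{gather}

The proof, in Appendix~\ref{app:w}, reveals $t$ in bands of decreasing variance. Weight flows toward the points that overlap with the revealed part of $t$, subject to a ceiling that rises from band to band. Truncating exponential weights at each scale is a familiar device for the generalized random energy model \cite{Derrida} and for multiplicative chaos \cite{Berestycki}. In those models the scales come from a known correlation structure. Here they come from the spectrum, and Eq.~\eqref{eq:bessel} replaces the counting of correlated pairs.

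\section{Manifold Geometry}\label{sec:geom}

Small manifolds are described by the Gaussian mean width $w(\cS)=2\av{\max_s s\cdot t}$, and by the Gaussian radius $R_{\text g}$ and dimension $D_{\text g}$ \cite{CLS}. If $\tilde s$ is the point maximizing $s\cdot t$, measured from its own average, then $R_{\text g}^2=\av{\|\tilde s\|^2}$ and $D_{\text g}=\av{(t\cdot\tilde s)^2/\|\tilde s\|^2}$.

\textbf{Theorem 2:} \emph{For every spectrum with $\cH\ge2$, the infimum of $w(\cS)$ over manifolds obeying Eq.~\eqref{eq:cov} satisfies}
\begin{equation}
\left|\frac{\inf w(\cS)}{2R\sqrt{2\cH}}-1\right|\le C\cH^{-1/3}.
\end{equation}

The proof is in Appendix~\ref{app:law}. By the Cauchy--Schwarz inequality, $R_{\text g}\sqrt{D_{\text g}}\ge w(\cS)/2$. If the manifold lies on a sphere about its mean, that sphere has radius $R$, so $R_{\text g}\le R$. For such manifolds,
\begin{equation}
D_{\text g}\ge2\cH\,(1-C\cH^{-1/3}).
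\end{equation}
A flat spectrum has $\cH=\log D$. Hence $2\log D$ is indeed the floor, to leading order, for isotropic manifolds on a sphere.

\section{Examples}\label{sec:ex}

\subsection{Ring manifolds}

Let $D=2n$ and consider the ring
\begin{equation}
s(\theta)=\frac r{\sqrt n}\,(\cos k\theta,\ \sin k\theta)_{k=1}^n
\label{eq:ring}
\end{equation}
with uniform $\theta$. Its covariance is $(r^2/D)I$. For $r^2\le D$ we have $h=\log[D/\max(1,r^2)]$.

\textbf{Proposition:} \emph{For fixed $\kappa\ge0$ and $h\ge2$, the ring \eqref{eq:ring} has}
\begin{equation}
\aM^{-1}(\kappa)=\big[1+O(h^{-1/3})\big]\,\alpha_0^{-1}\big(\kappa+r\sqrt{2h}\big),
\end{equation}
\emph{uniformly in $r$ and $D$.}

The proof is in Appendix~\ref{app:ring}. Together with Theorem 1, it shows that the ring and the $\ell_1$ ball agree because both asymptotically solve the same extremal problem. For $1\le r^2\ll D$, each requires about $2r^2\log(D/r^2)$ neurons per manifold. The sphere of radius $r$ has the same covariance and requires about $r^2D/(1+r^2)$ \cite{CLS}.

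\subsection{Slowly decaying spectra}

Spectra close to $\sigma_i^2\propto1/i$ have been measured in visual cortex across natural images \cite{Stringer}. Suppose that a single manifold has this spectrum up to $i=D$, with $R$ fixed. Then $\cH\sim\frac12\log D$, and Theorem 1 gives
\begin{equation}
\aall(0)\sim\frac1{R^2\log D}\qquad(D\to\infty).
\end{equation}
No shape keeps the capacity away from zero, although the total variance is bounded. The participation ratio $R^4/\sum_i\sigma_i^4$ of this spectrum is only of order $\log^2D$. Substituting it for $D$ in the flat-spectrum formula would give the wrong order of magnitude.

\section{Manifolds with Large Variances}\label{sec:large}

\subsection{Symmetric manifolds}

Theorem 1 says little when $h$ is bounded, as happens when most of the variance lies in directions with $\sigma_i\gtrsim1$. To cover all spectra, we optimize each threshold in Eq.~\eqref{eq:l1} separately. Define
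\begin{equation}
\psi(y)=\min_{x>0}\,[yx^2+\eta(x)],\qquad\Psi=\sum_i\psi(\sigma_i^2).
\end{equation}
A minimization of this form also occurs in the theory of soft thresholding \cite{DJ}. Since $\eta(0)=1$ and $\log\eta(x)\sim-x^2/2$, we have $\psi(y)\to1$ as $y\to\infty$ and $\psi(y)\sim2y\log(1/y)$ as $y\to0$.

\textbf{Theorem 3:} \emph{(a) For every spectrum,}
\begin{equation}
c\,(1+\Psi)\le\asym^{-1}(0)\le1+\Psi .
\end{equation}
\emph{(b) Consider a sequence of spectra with $\Psi\to\infty$. Suppose that for every fixed $M$, the number of variances in $[1/M,M]$ is $o(\Psi)$. Then $\asym^{-1}(0)/\Psi\to1$.}

\emph{(c) For a flat spectrum, $\asym^{-1}(0)\ge\Psi-2$. At every dimension and size, the $\ell_1$ ball minimizes $\aM^{-1}(0)$ among symmetric manifolds with that spectrum to within an additive error of $3$.}

The proof is in Appendix~\ref{app:sym}.

\subsection{Limits of validity}

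Appendix~\ref{app:counter} gives two examples. The first shows that for any fixed $\sigma_1>1$, an asymmetric manifold can exceed the zero-margin capacity in Eq.~\eqref{eq:law} by a factor approaching $\sigma_1^2$. The threshold $\sigma_1=1$ in Theorem 1 is therefore exact. The second shows that the condition on intermediate variances in Theorem 3(b) cannot be dropped.

\section{Summary and Discussion}

\textbf{Summary:} The covariance of a manifold does not fix its capacity, but it sets a ceiling. Under the hypotheses of Theorem 1 and for large $h$, this ceiling depends on the spectrum only through $R$ and $h$. An explicit $\ell_1$ ellipsoid reaches it.

\textbf{Applications:} The ceiling can be computed from principal components alone. Comparing it with a measured capacity separates the cost imposed by the spectrum from the cost of the shape. If a representation is already near the ceiling, a later layer cannot gain much without changing the spectrum relative to the norm of the center. Our error terms decay slowly, so at moderate dimension this comparison is only a rough guide.

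\textbf{Open cases:} We have not found the sharp constant when unequal variances of order one contribute a finite share of $\Psi$. We also do not know whether the $\ell_1$ ball is exactly optimal in Theorem 3(c). Correlations between different manifolds lie outside the model.

\appendix

\section{Construction of the Weights}\label{app:w}

\textbf{Bands:} For each integer $j\ge9$, let $s^{(j)}$ consist of the coordinates of $s$ with $j\le L_i<j+1$. Only finitely many bands are nonempty, and the variances in band $j$ are at most $\nu e^{-j}$. Put
\[
\ell_j=j-2j^{2/3},\qquad b_j=j-j^{2/3}.
\]
Both sequences are positive and increasing. Define the even function
\begin{equation}
f(s)=\Big(\sum_j\ell_j\|s^{(j)}\|^2\Big)^{1/2}.
\end{equation}
Since $\ell_j\le L_i$ in band $j$, Eq.~\eqref{eq:w1} holds.

If $f(s)=0$, set $a_s=0$. Such points contribute nothing below. Otherwise put $u_j(s)=\sqrt2\,\ell_js^{(j)}/f(s)$. Because $\ell_j$ increases,
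\begin{equation}
\sum_{k\le j}\|u_k(s)\|^2\le2\ell_j .
\label{eq:energy}
\end{equation}

\textbf{Dynamics:} Write $t^{(j)}=B_j(1)$, where the $B_j$ are independent standard Brownian motions on $[0,1]$. Run them one after another in order of increasing $j$. The remaining coordinates of $t$ are drawn independently.

For each $s$, start a process $W_s$ at $1$. During stage $j$ let
\begin{equation}
dW_s=\chi_sW_s\,u_j(s)\cdot dB_j,\qquad\chi_s=\mathbf 1\{W_s<e^{b_j}\}.
\end{equation}
Thus $W_s$ is a geometric Brownian motion until it reaches $e^{b_j}$, and it then stays there for the rest of the stage. It is a bounded positive martingale. Throughout stage $j$ we have $W_s\le e^{b_j}$ and $\av{W_s}=1$, and hence $\av{W_s^2}\le e^{b_j}$.

Let $a_s$ be the final value of $f(s)W_s$. Then $\av{a_s}=f(s)$, and in stage $j$,
\begin{equation}
d\big(f(s)W_s\big)=\sqrt2\,\ell_j\,\chi_sW_s\,s^{(j)}\cdot dB_j .
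\label{eq:dW}
\end{equation}

\textbf{Variance:} Let $\tau\in[0,1]$ be the time within a stage. By the It\^o isometry and Eq.~\eqref{eq:bessel},
\begin{align*}
\text{Var}\int\phi\,a_s\,d\rho
&=\sum_j2\ell_j^2\int_0^1\!\av{\Big\|\int\phi\chi_sW_ss^{(j)}d\rho\Big\|^2}d\tau\\
&\le\sum_j2\ell_j^2\,\nu e^{-j}e^{b_j}\int\phi^2d\rho .
\end{align*}
The function $x^2e^{-x^{2/3}}$ decreases for $x\ge8$. Comparison with its integral gives
\[
2\sum_{j\ge9}j^2e^{-j^{2/3}}\le3\Gamma(9/2)<35,
\]
which proves Eq.~\eqref{eq:w2}.

\textbf{Overlap:} Equation~\eqref{eq:dW} also gives
\begin{equation}
\av{a_s\,s\cdot t}=\sqrt2\sum_j\ell_j\|s^{(j)}\|^2\int_0^1\av{\chi_sW_s}d\tau .
\label{eq:overlap}
\end{equation}
At any time in stage $j$ we have $W_s=e^{Y-A/2}$, where $Y$ is a continuous martingale. Its quadratic variation obeys $A\le2\ell_j$ by Eq.~\eqref{eq:energy}. For $\epsilon>0$,
\[
W_s^{1+\epsilon}=e^{(1+\epsilon)Y-(1+\epsilon)^2A/2}\,e^{\epsilon(1+\epsilon)A/2}.
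\]
The first factor has mean one, so $\av{W_s^{1+\epsilon}}\le e^{\epsilon(1+\epsilon)\ell_j}$. Since $W_s=e^{b_j}$ whenever $\chi_s=0$,
\[
1-\av{\chi_sW_s}\le e^{-\epsilon b_j}\av{W_s^{1+\epsilon}}\le e^{-\epsilon j^{2/3}+\epsilon^2j}.
\]
For $\epsilon=j^{-1/3}/2$ the right side is $e^{-j^{1/3}/4}\le2j^{-1/3}$. For $i$ in band $j$ we conclude that
\[
\ell_j\av{\chi_sW_s}\ge j-4j^{2/3}\ge L_i-5L_i^{2/3}.
\]
Coordinates outside the bands have $L_i<9$, and for them $L_i-5L_i^{2/3}\le0$. Integrating Eq.~\eqref{eq:overlap} over $\rho$ proves Eq.~\eqref{eq:w3}.

\section{Proof of the Entropy Law}\label{app:law}

Here $\nu=\min(1,R^2)$ and $H_\nu=R^2h$. Write $\beta(x)=\alpha_0(x)^{-1/2}$, the $L^2$ norm of $[x-t_0]_+$. This function is increasing and $1$-Lipschitz, and
\begin{equation}
\max(x,2^{-1/2})\le\beta(x)\le\sqrt{1+x^2}\qquad(x\ge0).
\label{eq:beta}
\end{equation}

\subsection*{B.1. Attainment}

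In Eq.~\eqref{eq:l1} take $x_i^2=2(L_i+\log h)$. Then $b^2=\kappa_*^2(1+h^{-1}\log h)$, and
\begin{equation}
\sum_ie^{-x_i^2/2}\le\frac{R^2}{\nu h}=\frac{\max(1,R^2)}h .
\label{eq:tail}
\end{equation}
By Eq.~\eqref{eq:beta}, this $\ell_1$ ellipsoid has
\[
\aM^{-1}(\kappa)\le(1+Ch^{-1}\log h)\,\beta(\kappa+\kappa_*)^2.
\]

\subsection*{B.2. Bound for arbitrary shapes}

We may assume $h\ge125$, since otherwise the bound is trivial for large $C_\kappa$. Use the trial anchor
\begin{equation}
(\Lambda,\lambda)=H_\nu^{-1/2}\int a_s\,(s,1)\,d\rho .
\label{eq:trial}
\end{equation}
Jensen's inequality gives $\sum_i\sigma_i^2L_i^{2/3}\le R^2h^{2/3}$. The Lemma and Eq.~\eqref{eq:bessel} then yield
\begin{gather}
G\ge\kappa_*(1-5h^{-1/3}),\label{eq:G}\\
\av\lambda^2+\sigma_1^{-2}\|\av\Lambda\|^2\le1,\label{eq:mean}\\
\text{Var}\,\lambda+\sum_i\text{Var}\,\Lambda_i\le\frac{35\nu(1+R^2)}{R^2h}\le\frac{70}h.\label{eq:var}
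\end{gather}

\textbf{Symmetric or small manifolds:} If $\rho$ is symmetric, then $\av\Lambda=0$ because $f$ is even. If instead $R\le h^{-1/6}$, then $\|\av\Lambda\|^2\le\sigma_1^2\le h^{-1/3}$. In either case add the constant $1-\av\lambda\ge0$ to $\lambda$. This is allowed because $0$ lies in the convex hull of $\cS$. Equation~\eqref{eq:dual} now gives
\[
\aM^{-1}(\kappa)\ge\frac{\beta(\kappa+G)^2}{1+h^{-1/3}+70/h}.
\]
By Eqs.~\eqref{eq:beta} and \eqref{eq:G},
\[
\beta(\kappa+G)\ge(1-5h^{-1/3})\,\beta(\kappa+\kappa_*),
\]
which is the required bound.

\textbf{Remaining case:} Let $\sigma_1\le1$ and $R>h^{-1/6}$. Equations~\eqref{eq:mean} and \eqref{eq:var} give $Z\le1+70/h$. Therefore
\[
\aM^{-1}(\kappa)\ge G^2/Z\ge(1-Ch^{-1/3})\,\kappa_*^2.
\]
Since $\kappa_*>h^{1/3}$, we also have $\beta(\kappa+\kappa_*)^2\le(1+C_\kappa h^{-1/3})\kappa_*^2$. This completes the proof of Theorem 1.

\subsection*{B.3. Mean width}

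By scaling we may take $R=1$, so that $h=\cH$. Let $U=\max_ss\cdot t$. Since $0$ lies in the convex hull of $\cS$, we have $U\ge[s\cdot t]_+$ for every $s\in\cS$. With the Gaussian Poincar\'e inequality, this gives
\[
\text{Var}\,U\le\max_s\|s\|^2\le2\pi\av U^2.
\]
The anchor \eqref{eq:trial} obeys $\Lambda\cdot t\le\lambda U$. By Eqs.~\eqref{eq:mean} and \eqref{eq:var},
\[
G\le\av\lambda\av U+\text{Cov}(\lambda,U)\le(1+Ch^{-1/2})\av U .
\]
Equation~\eqref{eq:G} now gives the lower bound in Theorem 2.

For the $\ell_1$ ellipsoid of Sec.~B.1,
\[
U\le b+\sum_i\frac b{x_i}[|t_i|-x_i]_+ .
\]
Here $x_i\ge1$ and $\av{[|z|-x]_+}\le e^{-x^2/2}$. Equation~\eqref{eq:tail} gives $\av U\le b(1+1/h)$, which is the matching upper bound.

\section{Ring Manifolds}\label{app:ring}

If $h\ge2$ then $\sigma_1^2=r^2/D<1$, so Theorem 1 bounds $\aM^{-1}$ from below. For the reverse bound we remove the high peaks of $\xi(\theta)=t\cdot s(\theta)$.

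Set $b^2=2r^2(h+2\log h)$. Split the circle into $n+1$ equal arcs with midpoints $\theta_j$, and let $m_j$ be the maximum of $[\xi-b]_+$ on arc $j$. The process $\xi$ is stationary, with $\av{\xi^2}=r^2$ and $\av{\xi'^2}\le n^2r^2$. By Rice's formula \cite{Rice}, upcrossings of a level $u$ occur at mean rate $\av{\xi'^2}^{1/2}e^{-u^2/2r^2}/(2\pi r)$. Including the left endpoint, $\xi$ exceeds $u>0$ on a given arc with probability at most $2e^{-u^2/2r^2}$. Integrating this tail gives
\begin{equation}
\av{m_j^2}\le4r^2e^{-b^2/2r^2}.
\end{equation}

The normalized Fej\'er kernel
\[
K(\theta)=\left[\frac{\sin((n+1)\theta/2)}{(n+1)\sin(\theta/2)}\right]^2
\]
is a nonnegative trigonometric polynomial of degree $n$. It satisfies $\sum_jK(\theta-\theta_j)=1$, and $K(\theta)\ge4/\pi^2>1/3$ for $|\theta|\le\pi/(n+1)$. Hence
\[
q(\theta)=3\sum_jm_jK(\theta-\theta_j)\ge\xi(\theta)-b .
\]
By convexity, $\av{q(\theta)^2}\le9\av{m_j^2}$.

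Write $q(\theta)=q_0+y\cdot s(\theta)$. The angular mean of $q^2$ is $q_0^2+(r^2/D)\|y\|^2$. Since $r^2\le D$,
\[
\av{q_0^2+\|y\|^2}\le36De^{-b^2/2r^2}=36\max(1,r^2)/h^2 .
\]
The fields $v=t-y$ and $v_0=\max(t_0,\kappa+b)+q_0$ obey Eq.~\eqref{eq:con}. The triangle inequality in $L^2$ and Eq.~\eqref{eq:beta} give
\begin{align*}
\aM(\kappa)^{-1/2}&\le\beta(\kappa+b)+6\max(1,r)/h\\
&\le(1+Ch^{-1}\log h)\,\beta(\kappa+r\sqrt{2h}).
\end{align*}
This proves the Proposition.

\section{Symmetric Manifolds}\label{app:sym}

Since $\alpha_0^{-1}(b)\le1+b^2$, Eq.~\eqref{eq:l1} with the optimal thresholds gives $\asym^{-1}(0)\le1+\Psi$. For a flat spectrum, the manifold so obtained is the $\ell_1$ ball. We now prove the lower bounds, with $\rho$ symmetric.

\subsection*{D.1. General spectra}

By symmetry, $\max_sv\cdot s\ge(v^T\Sigma v)^{1/2}$ for every $v$. The convex hull of $\cS$ therefore contains the ellipsoid $\|\Sigma^{-1/2}y\|\le1$. Consequently $(y,\|\Sigma^{-1/2}y\|)$ is a nonnegative combination of the vectors $(s,1)$, for every $y$.

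Fix $0<\nu\le1$. Call an index $i$ \emph{large} if $\sigma_i^2>1/\nu$. Let $n$ be the number of large indices, and let $Q$ be the sum of the other variances. Put
\[
(\Lambda,\lambda)=\sqrt2\int a_s(s,1)\,d\rho.
\]
By symmetry $\av\Lambda=0$, so the Lemma gives
\[
\av{\Lambda_i^2}\le70\nu\sigma_i^2,\qquad\av{\lambda^2}\le2H_\nu+70\nu .
\]
Set $y_i=t_i-\Lambda_i$ for large $i$, and $y_i=0$ otherwise. For large $i$ the variables $t_i$ and $\Lambda_i$ are independent, so $\av{\|\Sigma^{-1/2}y\|^2}\le71\nu n$. The trial anchor $(\Lambda+y,\ \lambda+\|\Sigma^{-1/2}y\|)$ then has
\begin{align}
G&\ge n+2H_\nu-10\sum_i\sigma_i^2L_i^{2/3},\label{eq:G2}\\
Z&\le n+70\nu Q+\big(\sqrt{2H_\nu+70\nu}+\sqrt{71\nu n}\big)^2.\label{eq:Z2}
\end{align}

\textbf{Part (a):} Take $\nu=1$. By the limits of $\psi$, the sum $\Psi$ is within constant factors of $n+H_1+Q$. Choose $C_1$ such that $10L^{2/3}\le L+C_1$ for all $L\ge0$. Then $G\ge n+H_1-C_1Q$ and $Z\le C(1+\Psi)$.

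If $n+H_1\ge2C_1Q$, Eq.~\eqref{eq:dual} gives $\aM^{-1}\ge c\Psi^2/(1+\Psi)$. Otherwise $\Psi\le CQ$. In that case use the trial anchor $(y,\|\Sigma^{-1/2}y\|)$ with $y_i=\sigma_i^2t_i\mathbf 1\{\sigma_i\le1\}$. It has $G=Q$ and $Z\le2Q$, so $\aM^{-1}\ge Q/2\ge c\Psi$. Finally, the trial anchor $(0,1)$ gives $\aM^{-1}\ge1/2$. Together these prove (a).

\textbf{Part (b):} Keep $\nu$ fixed. Each of
\[
Q,\qquad\sum_i\sigma_i^2L_i^{2/3},\qquad\Psi-n-2H_\nu
\]
has the form $\sum_ig(\sigma_i^2)$. In each case $g$ is locally bounded on $(0,\infty)$, and $g/\psi\to0$ at both ends. By hypothesis, all three are therefore $o(\Psi)$. Equations~\eqref{eq:G2} and \eqref{eq:Z2} become
\[
G\ge(1-o(1))\Psi,\qquad Z\le(1+C\sqrt\nu+o(1))\Psi.
\]
Apply Eq.~\eqref{eq:dual}, pass to the limit along the sequence, and then let $\nu\to0$.

\subsection*{D.2. Flat spectra}

Let $\Sigma=\sigma^2I$, and let $x$ be the minimizer in $\psi(\sigma^2)$. Put $\zeta(z)=\text{sign}(z)[|z|-x]_+$ and $\eta=\eta(x)$. Stationarity in $x$ gives $\av{|\zeta|}=\sigma^2x$. Hence $\av{z\zeta}=\eta+\sigma^2x^2=\psi(\sigma^2)$.

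Write $\hat s=s/\|s\|$, omitting $s=0$. By symmetry,
\begin{align*}
\Lambda&=\sigma^{-2}\int\|s\|\,\zeta(\hat s\cdot t)\,s\,d\rho,\\
\lambda&=\sigma^{-2}\int\|s\|\,|\zeta(\hat s\cdot t)|\,d\rho
\end{align*}
is a trial anchor, and it has $G=\Psi$. Equation~\eqref{eq:bessel} gives $\av{\|\Lambda\|^2}\le D\eta$, and the Cauchy--Schwarz inequality gives $\av\lambda^2\le D\sigma^2x^2$. Thus $Z\le\Psi+\text{Var}\,\lambda$.

The Hermite expansion of $|\zeta|$ has only even degrees. Its values at two standard Gaussians of correlation $q$ therefore have covariance at most $q^2\eta$. Applying Eq.~\eqref{eq:bessel} to each $\phi=\hat s_k$, we find
\[
\text{Var}\,\lambda\le\frac\eta{\sigma^4}\sum_{i,k}\Big(\int s_i\hat s_k\,d\rho\Big)^2\le\frac\eta{\sigma^2}.
\]
Gaussian integration by parts gives $2\av{|\zeta|}=\av{|z|\zeta^2}\ge x\eta$, so $\eta\le2\sigma^2$. Therefore
\[
\aM^{-1}(0)\ge\frac{\Psi^2}{\Psi+2}\ge\Psi-2,
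\]
which proves (c).

\section{Two Counterexamples}\label{app:counter}

\textbf{An asymmetric manifold:} Fix $\sigma_1>1$, and let $D=d+1$. With probability $p$ take
\[
s=\big(\sigma_1\sqrt{(1-p)/p},\ \pm e_i/\sqrt p\big),
\]
where the sign and $i\in\{1,\dots,d\}$ are uniform. Otherwise take $s=(-\sigma_1\sqrt{p/(1-p)},0)$. The mean is zero, and the variances are $\sigma_1^2,1/d,\dots,1/d$. Thus $\kappa_*^2=2\log d$, and $h\to\infty$ with $d$.

Write $t=(t_1,t')$ and $m=\|t'\|_\infty$. The fields
\[
v=\Big(-\frac m{\sigma_1\sqrt{1-p}},\ t'\Big),\qquad v_0=\frac{m\sqrt p}{1-p}
\]
obey Eq.~\eqref{eq:con} at $\kappa=0$. Letting $p\to0$ gives
\[
\aall^{-1}(0)\le2+\av{m^2}/\sigma_1^2\sim\kappa_*^2/\sigma_1^2 .
\]

\textbf{A spectrum with two levels:} Kashin's theorem \cite{Kashin} provides a universal constant $K_0$ and, for each $D=2n$, an $n$-dimensional subspace $E\subset\mathbb R^D$ on which $\sqrt D\|x\|\le K_0\|x\|_1$. By duality, each $x\in E$ is the orthogonal projection $P_Ea$ of a vector with $\|a\|_\infty\le K_0\|x\|/\sqrt D$ \cite{LV}.

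Take $\Sigma=\sigma^2P_E+M^2P_{E^\perp}$, and let $\rho$ be uniform on the points $\pm\sqrt D\,\Sigma^{1/2}e_i$. This manifold is symmetric and obeys Eq.~\eqref{eq:cov} after a rotation. For $x=P_Et$, the fields $v=\sigma\Sigma^{-1/2}a$ and $v_0=K_0\sigma\|x\|$ obey Eq.~\eqref{eq:con} at $\kappa=0$. As $M\to\infty$, their mean cost tends to $1+n(1+K_0^2\sigma^2)$, whereas $\Psi\to n[1+\psi(\sigma^2)]$.

Fix $\sigma$ so small that $\psi(\sigma^2)>K_0^2\sigma^2$. Then $\asym^{-1}(0)/\Psi$ stays below a constant less than one as $n$ and $M$ grow.

\end{document}
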